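# Trimmed LEACE: The sample complexity of distribution-free linear concept erasure

Claude

*Autonomous unpublished manuscript*

## Abstract

LEACE deletes $k-1$ dimensions of a $d$-dimensional embedding so that no linear predictor of a $k$-class concept beats a constant, under any convex loss. The guarantee is distribution-free, but it needs the exact class means. We determine how much of it survives when the eraser is fitted on a sample. LEACE itself can fail almost completely at every sample size. Any eraser of the same rank needs $\Omega(d\log(d/\delta)/\varepsilon^2)$ examples per class to keep every convex loss within a factor $1-\varepsilon$ of its trivial value with probability $1-\delta$. Dimension and confidence therefore multiply, whereas for Gaussian data they add. A reweighted form of LEACE attains this bound on every distribution, up to a constant when $\varepsilon\le\log^{-8}d$ and up to a polylogarithmic factor otherwise. At constant confidence, deleting $r$ dimensions only improves $\log d$ to $\log(d/r)$.

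## 1 Introduction

Concept erasure edits an embedding so that a chosen attribute can no longer be predicted from it. Belrose et al. (2023) showed that linear predictors are useless under every convex loss exactly when all classes share a mean, a condition called **linear guardedness**. Their eraser, LEACE, enforces it by deleting the span of the differences of class means. The guarantee involves no bound on the data, the predictor's weights or the loss.

In practice the means are estimated and the eraser is applied to new data. Recent work measures the resulting leakage (Jin et al., 2026), bounds it from below (arXiv:2612.27328), and finds exact minimax limits for removing a mean shift in a Gaussian model (Aimoldin et al., 2026). We ask whether the *distribution-free* guarantee has a finite-sample version. Uniform convergence does not answer this, because the losses and predictors are unbounded.

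We first show that LEACE has no such version, and prove a lower bound for all affine erasers (§3). The bound exceeds the familiar rate $(d+\log(1/\delta))/\varepsilon^2$, so no robust mean estimator can restore that rate.

We then match the bound with **Trimmed LEACE** (§4). It reweights each class so that the weighted sample mean is *exactly* the mean of a slightly trimmed population. The main technical step is to learn, from nearly linearly many examples, weights under which no point of the population has large leverage.

## 2 Preliminaries

Let $X\in\mathbb R^d$ have a finite second moment, on which we assume no bound, and let $Z$ be uniform on $k$ classes. Outside §4.3 we take $k=2$ and $Z\in\{\pm1\}$. The letters $c,C$ denote positive absolute constants, and $|\cdot|$ is the Euclidean norm.

Let an eraser $x\mapsto Px+b$ have kernel $V=\ker P$. The affine functions of its output are exactly the affine functions of $x$ that are constant along $V$, so we identify the eraser with $V$. LEACE has $\dim V\le k-1$.

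**Definition 2.1 (Approximate Guardedness).** $V$ **$\varepsilon$-guards** $Z$ if, for every nonnegative loss $\mathcal L$ convex in its first argument and every affine predictor $f$ constant along $V$,
$$\mathbb E\,\mathcal L(f(X),Z)\ \ge\ (1-\varepsilon)\inf_b\mathbb E\,\mathcal L(b,Z).$$

For $\varepsilon=0$ this is linear guardedness. We also consider cross-entropy alone, as in Ravfogel et al. (2023).

**Definition 2.2 (Leakage).** Let $\ell(z)=\log(1+e^{-z})$. The **leakage** of $V$ is $\log 2-\inf_f\mathbb E\,\ell(Zf(X))$, where $f$ ranges over real affine functions constant along $V$.

**Definition 2.3 (Sample Complexity).** A learner receives $n$ independent examples from each class, may randomize, and returns $V$ with $\dim V\le r$. Let $n_{\rm all}$ be the least $n$ for which some learner, on every distribution, $\varepsilon$-guards $Z$ with probability at least $1-\delta$. Define $n_{\rm ce}$ in the same way, asking instead for leakage at most $\varepsilon$.

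We use two standard facts about the binary entropy $\mathrm{Ent}$:
$$\ell(z)=\max_{\theta\in[0,1]}\big[\mathrm{Ent}(\theta)-\theta z\big],\qquad \mathrm{Ent}(\theta)\ge\log2-(1-2\theta)^2.\tag{1}$$

## 3 Theoretical Results

**Theorem 3.1.** *Let $1\le r\le cd$ and $0<\varepsilon,\delta\le c$. Put*
$$A=\log\frac dr+\frac1r\log\frac1\delta,\qquad B=\frac d\varepsilon\,\log^8\!\Big(\frac d\varepsilon\Big)\log\frac1\delta .$$
*Then*
$$\frac{c\,dA}{\varepsilon^2}\ \le\ n_{\rm all}\ \le\ \frac{Cd}{\varepsilon^2}\log\frac d{r\delta}+CB,\qquad\qquad \frac{c\,dA}{\varepsilon}\ \le\ n_{\rm ce}\ \le\ CB .$$

When $\varepsilon\le\log^{-8}d$, we have $B=O(d\log(1/\delta)/\varepsilon^2)$. In that range:

1. At LEACE's rank, $r=1$, we get $n_{\rm all}=\Theta(d\log(d/\delta)/\varepsilon^2)$ for every $\delta\le c$.
2. At constant confidence, we get $n_{\rm all}=\Theta(d\log(d/r)/\varepsilon^2)$ for every $r\le cd$.

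We begin with the failure of LEACE. The lower bounds are proved in §3.2 and §3.3, and the upper bounds in §4.

### 3.1 Guarding the Sample Does Not Guard the Population

**Theorem 3.2.** *For every $d\ge2$ and $n\ge\log(1/\delta)$, there is a distribution with $X\in\{0,1\}^d$ for which the following holds with probability at least $1-\delta$. Every eraser that deletes one dimension and equalizes the sample class means leaves a linear predictor with population cross-entropy at most*
$$\frac1d+\frac{\log d\,\log(1/\delta)}{d-1}.$$

*Proof.* Put $p=\log(1/\delta)/(n(d-1))$. In the negative class, $X=0$. In the positive class, $X=e_1+e_i$ with probability $p$ for each $i\ge2$, and $X=e_1$ otherwise. If $e_1+e_i$ is seen $N_i$ times, the kernel is spanned by $e_1+\sum_{i\ge2}(N_i/n)e_i$.

With probability at least $1-\delta$, some $N_i\ge1$. For this $i$ and $t=\log d$, the predictor
$$f(x)=2t\,(x_1-nx_i/N_i)-t$$
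is constant along the kernel. Its margin $Zf(X)$ equals $t$, except on an event of probability $p/2$, where it is smaller by at most $2tn$. Since $\ell$ is 1-Lipschitz, the loss is at most $e^{-t}+pnt$. ∎

**Implications for prior work.** The theorem covers LEACE, full-rank SAL (Shao et al., 2023) and Mean Projection (Haghighatkhah et al., 2022). For $d=768$ and $\delta=0.01$, the loss after erasure is below $0.042$ nats, against a trivial loss of $0.693$. There is such a distribution for every $n\ge5$.

### 3.2 A Guarding Eraser Must Locate the Light Atoms

Fix $0<\alpha\le3/4$. For $T\subseteq[d]$, let $p^T$ be the distribution on $e_1,\dots,e_d$ with
$$p_i=\frac{1-\alpha\mathbf 1_T(i)}{W},\qquad W=d-\alpha|T|.$$
We say $V$ **locates** $T$ if, for some $v\in V$ and $s\in\mathbb R$, the set $\{i:v_i>s\}$ misses $T$ and contains all but at most $d/8$ of the indices outside $T$.

**Lemma 3.3.** *Let $X=0$ in the negative class. Then $V$ locates $T$ in either of the following cases.*

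*(a) $\alpha=8\varepsilon$, the positive class has law $p^T$, and $V$ $\varepsilon$-guards $Z$.*

*(b) $\alpha=3/4$, the positive class is drawn from $p^T$ with probability $\mu=128\varepsilon$ and is $0$ otherwise, and $V$ has leakage at most $\varepsilon$.*

*Proof.* Let $\Theta=\{\theta\in[0,1]^d:(p_i\theta_i)_i\in V\}$. It suffices to find $\theta\in\Theta$ with $\theta_i\le1-\alpha$ for at most $d/8$ indices $i\notin T$, since we may then take $v_i=p_i\theta_i$ and $s=(1-\alpha)/W$. Note that $p_i\ge1/d$ for $i\notin T$.

(a) The hinge loss $(1-Zf)_+$ has trivial value $1$. Applying the definition to $f(x)=w\cdot x-1$ with $w\perp V$, and then the minimax theorem,
$$1-\varepsilon\ \le\ \inf_{w\perp V}\tfrac12\sum_ip_i(2-w_i)_+\ =\ \max_{\theta\in\Theta}\sum_ip_i\theta_i .$$
So $\sum_ip_i(1-\theta_i)\le\varepsilon$ for some $\theta\in\Theta$. At most $\varepsilon d/\alpha=d/8$ indices outside $T$ then have $\theta_i\le1-\alpha$.

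(b) Use $f(x)=w\cdot x$. By (1) and the minimax theorem,
$$\varepsilon\ \ge\ \frac\mu2\,\min_{\theta\in\Theta}\sum_ip_i\big(\log2-\mathrm{Ent}(\theta_i)\big).$$
Each $i\notin T$ with $\theta_i\le1/4$ contributes at least $1/(8d)$ to the sum. There are therefore at most $16\varepsilon d/\mu=d/8$ of them. ∎

### 3.3 Locating the Light Atoms Is Expensive

**Lemma 3.4.** *Let $1\le r\le cd$ and $\delta\le1/10$. Suppose a procedure takes $n$ draws from $p^T$ and returns a subspace of dimension at most $r$ that, for every $T$, locates $T$ with probability at least $1-\delta$. Then $n\ge c\,dA/\alpha^2$.*

*Proof.* Put each index in $T$ independently with probability $1/32$, and let $\lambda=\max(16,4n/d)$. Extend the draws to an infinite sequence, and let $N_i$ count $e_i$ in a prefix of length $\mathrm{Poisson}(\lambda W)$. Given $T$, the counts are independent Poisson variables with means $\lambda(1-\alpha\mathbf 1_T(i))$.

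**The posterior.** Call $i$ *typical* if $|N_i-\lambda|\le2\sqrt\lambda$. Given the counts, the events $i\in T$ are independent. Since $\log(1-\alpha)\ge-\alpha-2\alpha^2$, a typical index has likelihood ratio
$$e^{\lambda\alpha}(1-\alpha)^{N_i}\ \ge\ e^{-2\lambda\alpha^2-5\alpha\sqrt\lambda}\ \ge\ e^{-5(1+\lambda\alpha^2)} .$$
Its posterior probability of lying in $T$ is thus at least $\pi=e^{-5(1+\lambda\alpha^2)}/32$.

Indices are typical independently, each with probability at least $\frac{31}{32}\cdot\frac34$ by Chebyshev's inequality. Since $d$ is large, with probability at least $1/2$ there are at least $g=\lceil d/2\rceil$ typical indices and $|T|\le d/16$.

Whenever there are $g$ typical indices, let $G$ consist of the first $g$. Then $\sum_iN_i\ge g\lambda/2\ge n$. The procedure has seen only part of the prefix, so its output $V$ is independent of $T$ given the counts.

**A hidden net.** The sets $\{i:v_i>s\}$ with $v\in V$ have VC dimension at most $r+1$. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), there is an integer $4\le t\le Cr$ with the following property. With probability at least $1/2$, a uniformly random subset of $G$ of any given size at least $t$ meets every such set that contains at least half of $G$.

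Given the counts, write $T=T_0\cup T_1$ with $T_0,T_1,V$ independent, where $T_1$ contains each element of $G$ independently with probability $\min(\pi,2t/g)$. Then
$$\mathbb P(t\le|T_1|\le3t)\ \ge\ \min\Big\{\frac12,\Big(\frac{\pi g}{e^4t}\Big)^t\Big\}.$$
If $\pi\ge2t/g$, this follows from Chebyshev's inequality. Otherwise it follows from $\mathbb P(|T_1|=t)\ge(g/t)^t\pi^te^{-2\pi g}$.

Suppose $|T_0|\le d/16$ and $t\le|T_1|\le3t$. Since $r\le cd$, we have $|T|\le d/8$. A set witnessing that $V$ locates $T$ would omit at most $d/4$ indices, so it would contain half of $G$ and yet miss $T_1$. With conditional probability at least $1/2$, no such set exists. Hence
$$\delta\ \ge\ \frac14\min\Big\{\frac12,\Big(\frac{\pi g}{e^4t}\Big)^t\Big\}.$$
As $\delta<1/8$, this forces
$$\log\frac1\pi\ \ge\ \log\frac g{e^4t}+\frac1t\log\frac1{4\delta}.$$
The left side is at most $C+20n\alpha^2/d$. For large $d/r$ the additive constants are absorbed by $\log(d/r)$, which proves the claim. ∎

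*Proof of the lower bounds in Theorem 3.1.* For $n_{\rm all}$, combine Lemmas 3.3(a) and 3.4. For $n_{\rm ce}$, use Lemma 3.3(b). The number of nonzero examples is at most $2n\mu$ with probability at least $1/2$, and its law does not depend on $T$. Simulating the learner conditionally on this event locates $T$ from at most $2n\mu$ draws, with failure probability at most $2\delta$. Lemma 3.4 gives $2n\mu\ge c\,dA$. ∎

Intuitively, for $r=1$ a few overestimated atoms already break the guarantee. The learner must be right about nearly all $d$ atoms at once, while seeing each only $n/d$ times.

## 4 Trimmed LEACE

For $\theta:\mathbb R^d\to[0,1]$, the **$\theta$-trimmed mean** of class $j$ is $\mathbb E_j[\theta X]/\mathbb E_j[\theta]$, where $\mathbb E_j$ denotes expectation given $Z=j$. The Jensen argument of Belrose et al. extends to trimmed means.

**Lemma 4.1.** *Suppose the $\theta_j$-trimmed means $m_j$ of the classes agree modulo $V$.*

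*(a) If $\mathbb E_j[1-\theta_j]\le\varepsilon$ for all $j$, then $V$ $\varepsilon$-guards $Z$. This holds for every $k$.*

*(b) If $\mathbb E_j(1-\theta_j)^2\le\varepsilon$ for both classes, then $V$ has leakage at most $4\varepsilon$.*

*Proof.* Let $f$ be affine and constant along $V$, so that $b=f(m_j)$ does not depend on $j$. For (a), nonnegativity and Jensen's inequality give
$$\mathbb E_j\,\mathcal L(f,j)\ \ge\ \mathbb E_j[\theta_j\mathcal L(f,j)]\ \ge\ (1-\varepsilon)\,\mathcal L(b,j).$$
Now average over $j$.

For (b), both masses $\mathbb E_j\theta_j$ are at least $1-\sqrt\varepsilon$. Scale the heavier $\theta_j$ down so that the masses agree. Afterwards $\mathbb E(1-\theta_Z)^2\le4\varepsilon$ and $\mathbb E[\theta_ZZf]=0$. Taking $\theta=\theta_Z/2$ in (1) gives $\mathbb E\,\ell(Zf)\ge\log2-4\varepsilon$. ∎

We can therefore treat one class at a time. Drop the index $j$, and put $a=(1,X)\in\mathbb R^D$ with $D=d+1$. Our goal is to output $\mathbb E[\theta a]$ exactly, for some unknown $\theta$ close to $1$.

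### 4.1 Flat Weights

A **weight** is a measurable function $\omega(a)\in[0,1]$. Write $\Sigma_\omega=\mathbb E[\omega aa^T]$. We call $\omega$ **$N$-flat** if
$$\omega(a)\,aa^T\preceq N\,\Sigma_\omega\quad\text{for all }a.$$

We use the matrix Chernoff bound (Tropp, 2012) in the following form. If $\omega$ is $N$-flat, $0<\eta\le1$ and $n\ge C\eta^{-2}N\log(D/\delta)$, then with probability at least $1-\delta$,
$$(1+\eta)^{-1}\Sigma_\omega\ \preceq\ \frac1n\sum_i\omega(a_i)a_ia_i^T\ \preceq\ (1+\eta)\Sigma_\omega.\tag{2}$$
The same holds for a sample of size $\mathrm{Poisson}(n)$, by conditioning on the size.

**Theorem 4.2.** *Let $N\ge D$ and $\delta\le1/2$. From $CN\log^8(2N)\log(1/\delta)$ examples, one can find a weight $\omega$ that, with probability at least $1-\delta$, is $12N$-flat and satisfies $\mathbb P(\omega<1)\le40D/N$.*

*Proof.* See Appendix B. ∎

### 4.2 Derivation of Trimmed LEACE

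Fix $N\ge D$ and an integer $0\le g\le d$, the number of spare dimensions. For a large absolute constant $C_0$, put
$$q=2+\log\frac D{(g+1)\delta},\qquad \gamma=C_0\sqrt{q/n}.$$

**Algorithm 1** (one class, three independent samples of size $n$).

1. On the first sample, learn $\omega$ by Theorem 4.2.
2. On the second, let $\hat S$ be the average of $\omega aa^T$. Set $\rho(a)=\gamma\,(2\omega(a)\,a^T\hat S^+a)^{1/2}$.
3. On the third, let $\hat v$ be the average of $\sqrt\omega\,(1-\rho)_+\,a$.
4. Return the span of $\hat v$ and $g$ independent $\mathcal N(0,\hat S)$ vectors.

**Theorem 4.3.** *Let $\delta\le1/4$ and $n\ge CN\log^8(2N)\log(1/\delta)$. With probability at least $1-4\delta$, the returned subspace contains $\mathbb E[\theta a]$ for some $\theta$ with values in $[0,1]$ such that*
$$\mathbb E[1-\theta]\le\frac{40D}N+3\gamma\sqrt D,\qquad \mathbb E(1-\theta)^2\le\frac{40D}N+9\gamma^2D .$$

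*Proof.* Condition on the success of step 1 and on $\Sigma_\omega/2\preceq\hat S\preceq2\Sigma_\omega$, which follows from (2). Work in the range of $\Sigma_\omega$, with $b=\sqrt\omega\,(\Sigma_\omega^+)^{1/2}a$. Then $\mathbb E\,bb^T=I$ and $|b|^2\le12N$. Since $n\ge CNq$,
$$\gamma|b|\le\rho\le2\gamma|b|\le1/2.$$
Let $e$ be the average of $(1-\rho)b$ over the third sample, minus its expectation. We will write $e$ as the effect of a small change of weights.

**A Hölder inequality.** The set $K=\{\mathbb E[\varphi b]:|\varphi|\le|b|\}$ is compact and convex, with support function $h(w)=\mathbb E\big[|b|\,|w\cdot b|\big]$. Let $d\nu=|b|^2d\mathbb P$, a measure of mass at most $D$, and let $F_w=w\cdot b/|b|$. In the norms of $L_p(\nu)$,
$$\|F_w\|_1=h(w),\qquad\|F_w\|_2=|w|,\qquad w\cdot y=\int F_wF_y\,d\nu .$$
Hölder's inequality gives, for all $p\ge2$,
$$|w\cdot y|\ \le\ h(w)^{1-2/p}\,|w|^{2/p}\,\|F_y\|_p.\tag{3}$$

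**The spare dimensions.** Let $G$ be the span of the Gaussian vectors in these coordinates. We claim that, with probability at least $1-\delta$,
$$h(w)\ge\sqrt s\,|w|\ \text{ for all }w\perp G,\qquad\text{for some }s>0\text{ with }\Big(\frac D{s\delta}\Big)^{1/q}\le C.\tag{4}$$

We use Gordon's escape theorem (Vershynin, 2018, Theorem 9.4.7). If a subset of the unit sphere has squared Gaussian width at most $cg$, then with probability at least $1-2e^{-cg}$ none of its points is orthogonal to all of $g$ independent standard Gaussian vectors.

Suppose first that $2e^{-cg}\le\delta$. Take $s=c'g^2/D$ and $Q=\{w:|w|=1,\ h(w)\le\sqrt s\}$. Our Gaussian vectors $y$ have a covariance $\Gamma$ with $I/2\preceq\Gamma\preceq2I$, so $\mathbb E\|F_y\|_4^4\le12D$. By (3) with $p=4$, the set $\{\Gamma^{1/2}w/|\Gamma^{1/2}w|:w\in Q\}$ has width at most $\sqrt2\,(12sD)^{1/4}$. Gordon's theorem applies when $c'$ is small.

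Otherwise $g+1\le C/\delta$, and we take $s=1$. This choice is always valid, because $|w|^2=\mathbb E(w\cdot b)^2\le|w|\,h(w)$.

In both cases $D/(s\delta)\le C\big(D/((g+1)\delta)\big)^2$, which proves (4).

**The sampling error.** For a fixed unit vector $u$, the variable $u\cdot e$ is an average of $n$ independent centered terms, each of variance at most $1$ and size $O(\sqrt N)$. Since $n\ge Nq$, Bernstein's inequality gives $(\mathbb E|u\cdot e|^q)^{1/q}\le C\sqrt{q/n}$. Integrating against $\nu$ and applying Markov's inequality, with probability at least $1-\delta$,
$$\|F_e\|_q\le C(D/\delta)^{1/q}\sqrt{q/n}.$$
By (3) and (4), $w\cdot e\le\gamma h(w)$ for all $w\perp G$ once $C_0$ is large. By separation, $e\in\gamma K+G$.

**The trimming.** We now have $e\in\mathbb E[\varphi b]+G$ for some $\varphi$ with $|\varphi|\le\gamma|b|\le\rho$. Put $\theta=\sqrt\omega\,(1-\rho+\varphi)$, which lies in $[0,1]$. In the original coordinates, $\hat v-\mathbb E[\theta a]$ belongs to the span of the Gaussian vectors. Where $\omega=1$ we have $1-\theta\le3\gamma|b|$. Both bounds follow from $\mathbb E|b|^2\le D$. ∎

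*Proof of the upper bounds in Theorem 3.1.* Run Algorithm 1 on both classes with $N=CD/\varepsilon$, $g=\lfloor(r-1)/2\rfloor$, and $\delta/8$ in place of $\delta$. Let $U$ be the sum of the two returned subspaces, and put $V=\{x:(0,x)\in U\}$.

On success, $U$ contains $(1,m_j)$ for both trimmed means. Hence $m_+-m_-\in V$ and $\dim V\le2g+1\le r$. If a failed run gives $\dim V>r$, return $\{0\}$.

Lemma 4.1(a) applies once $n\ge CB+CDq/\varepsilon^2$. Lemma 4.1(b) gives leakage at most $\varepsilon$ once $n\ge CB+CDq/\varepsilon$, which is $O(B)$. ∎

For $g=0$, the subspace $V$ is spanned by the difference of the weighted sample means. It is thus the kernel of ordinary LEACE fitted with example weights $\sqrt\omega\,(1-\rho)_+$.

**Comparison with Gaussian data.** For a Gaussian class, every point within Mahalanobis distance $c\varepsilon$ of the mean is the trimmed mean obtained by removing a halfspace of mass at most $\varepsilon$. By Lemma 4.1(a), unweighted LEACE then needs only $O((d+\log(1/\delta))/\varepsilon^2)$ examples. Theorem 3.1 shows that this rate is unavailable for general data unless a constant fraction of all dimensions is deleted.

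### 4.3 Extension to $k$ Classes

**Corollary 4.4.** *Let $d\ge\max(C,2k)$, $r=k-1$, $\delta\le c$ and $\varepsilon\le\log^{-8}d$. Then $\varepsilon$-guarding $k$ classes takes $\Theta(d\log(d/\delta)/\varepsilon^2)$ examples per class.*

*Proof.* For the upper bound, run Algorithm 1 on every class with $g=0$ and confidence parameter $\delta/(4k)$. Then apply Lemma 4.1(a).

For the lower bound, place the instance of Lemma 3.3(a) in the first $d-k+2$ coordinates. Let the other $k-2$ classes be point masses at the remaining basis vectors. A loss may vanish on all but two classes, so $\varepsilon$-guarding $Z$ implies $\varepsilon$-guarding each pair of classes. In particular, $V$ must contain the $k-2$ extra basis vectors. At most one dimension is left for the binary instance, and Lemma 3.4 applies. ∎

## 5 Limitations and Future Work

For $\varepsilon>\log^{-8}d$, and for cross-entropy, our bounds at $r=1$ differ by a polylogarithmic factor, which comes from Theorem 4.2. For large $r$, we have not determined the dependence on $\delta$.

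The upper bound is statistical. Appendix B searches a nonconvex family, and we make no claim about running time. We have also measured an edit only by the number of deleted dimensions, and have not bounded its mean squared size on the population.

Our hard distributions depend on the sample size or on the target accuracy. How closely the rare features of real embeddings resemble them is an empirical question.

## A Additional Related Work

The trimmed means of a given mass form the zonoid regions of Koshevoy and Mosler (1997). Their duality with the hinge loss is the reduced convex hull picture of Bennett and Bredensteiner (2000). Robust mean estimators (Lugosi and Mendelson, 2019) control the distance to the mean, which does not imply membership in such a region. Inequality (3) follows the use of Lewis position in $L_1$ embeddings (Talagrand, 1990; Cohen and Peng, 2015).

Flat weights for a known finite matrix are due to Cohen et al. (2015), and Lemma B.1(a) is the version of their result for distributions. The outlier removal of Dunagan and Vempala (2004) has a similar aim, with bounds that depend on the bit length of the data. Diakonikolas et al. (2021) remove that dependence using Forster transforms and polynomially many examples. Theorem 4.2 learns flat weights for an unknown population from nearly linearly many examples, with no dependence on scale.

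## B Learning Flat Weights

Weights that flatten a sample need not flatten the population. We therefore proceed in rounds, each of which halves the mass still in need of repair. A round that repairs mass $s/N$ has only about $s$ free parameters, up to logarithms, so it can overfit in only a few directions.

We call a weight $\psi$ **$(N,s)$-repairable** if some $N$-flat $\omega\le\psi$ has $\mathbb P(\omega\ne\psi)\le s/N$. A p.s.d. matrix $S$ is an **envelope** of $\psi$ if $\psi(a)aa^T\preceq S$ for all $a$. Given an envelope, let $\Pi$ be the orthogonal projection onto its range, and put
$$b(a)=\sqrt{\psi(a)}\,(S^+)^{1/2}a,\qquad\Gamma=\mathbb E\,bb^T,\qquad\mathrm{def}_N(\psi,S)=\mathrm{tr}\,(\Pi-N\Gamma)_+ .$$
Note that $|b|\le1$. Here $\mathrm{tr}\,Y_+$ is the sum of the positive eigenvalues of $Y$, a convex and monotone function of $Y$.

### B.1 Repairing a Weight

**Lemma B.1.** *(a) Every weight is $(N,D)$-repairable.*

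*(b) If $\psi$ has envelope $S$ and $0<\eta\le1$, then $\psi$ is $\big((1+\eta)N,\ 2\,\mathrm{def}_N(\psi,S)/\eta\big)$-repairable.*

*Proof.* Let $\tau=\psi\,a^T\Sigma_\psi^+a$. We first show that, for every $N'>0$, there is an $N'$-flat $\omega\le\psi$ such that $E=\{\omega<\psi\}$ satisfies
$$N'\,\mathbb P(E)\le\mathbb E[\tau\mathbf 1_E].\tag{5}$$

For $\zeta>0$, the map
$$\omega\ \mapsto\ \min\Big\{\psi,\ \frac{N'}{a^T(\Sigma_\omega+\zeta I)^{-1}a}\Big\}$$
is monotone in $\omega$ and in $\zeta$. Its iterates from $\psi$ decrease to a fixed point $\omega_\zeta$, which is monotone in $\zeta$. Put
$$E_\zeta=\{\omega_\zeta<\psi\},\quad H=\Sigma_{\omega_\zeta}+\zeta I,\quad H'=\Sigma_\psi+\zeta I,\quad R=\zeta I+\mathbb E[\psi aa^T\mathbf 1_{E_\zeta^c}].$$
On $E_\zeta$ we have $\omega_\zeta\,a^TH^{-1}a=N'$. Since $H\preceq H'$,
$$N'\,\mathbb P(E_\zeta)=D-\mathrm{tr}(H^{-1}R)\le D-\mathrm{tr}(H'^{-1}R)=\mathbb E[\psi\,a^TH'^{-1}a\,\mathbf 1_{E_\zeta}]\le\mathbb E[\tau\mathbf 1_{E_\zeta}].$$
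As $\zeta\downarrow0$, the weights $\omega_\zeta$ decrease to an $N'$-flat $\omega$, and the sets $E_\zeta$ increase to $E$. This proves (5).

Part (a) follows from $\mathbb E\tau\le D$. For (b), we have $\tau=b^T\Gamma^+b$ almost surely, and $\Gamma^+\preceq N\Pi+(\Gamma^+-N\Pi)_+$. Therefore
$$\mathbb E[\tau\mathbf 1_E]\le N\,\mathbb P(E)+\mathrm{tr}\big(\Gamma(\Gamma^+-N\Pi)_+\big)\le N\,\mathbb P(E)+\mathrm{def}_N(\psi,S).$$
Taking $N'=(1+\eta)N$ in (5) gives $\eta N\,\mathbb P(E)\le\mathrm{def}_N(\psi,S)$, as required. ∎

### B.2 A Chernoff Bound for the Sum of Positive Eigenvalues

We need deviations in many directions at once to be correspondingly unlikely. To get this, we apply the method of Ahlswede and Winter (2002) on exterior powers.

**Lemma B.2.** *Let $b_1,\dots,b_M\in\mathbb R^D$ have norm at most $1$, and let $0<\eta\le1$ and $\beta=\eta/3$. Let the $\xi_i$ be independent and uniform on $\{1,-(1+\eta)\}$. Then*
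$$Y=\sum_i\xi_ib_ib_i^T-\frac{\log D}\beta\,I\qquad\text{satisfies}\qquad\mathbb E\exp(\beta\,\mathrm{tr}\,Y_+)\le e.$$
*Consequently, the maximum of $\mathrm{tr}\,Y_+$ over $K$ such systems of vectors has expectation at most $(1+\log K)/\beta$.*

*Proof.* We have $\exp(\beta\,\mathrm{tr}\,Y_+)\le\det(I+e^{\beta Y})$. For symmetric $H,H'$, apply the Golden–Thompson inequality $\mathrm{tr}\,e^{H+H'}\le\mathrm{tr}(e^He^{H'})$ to the induced operators on each exterior power. Summing over the powers gives
$$\det(I+e^{H+H'})\le\det(I+e^He^{H'}).$$
If $H'=y\,uu^T$ with $|u|=1$, the right side equals
$$\det(I+e^H)\,\big(1+(e^y-1)\,u^T(I+e^H)^{-1}e^Hu\big).$$
The coefficient of $e^y-1$ is nonnegative. Adding an independent term with $\mathbb E\,e^y\le1$ therefore cannot increase the expected determinant.

In our case $y=\xi_iz$ with $z=\beta|b_i|^2\le\eta/3$, and
$$e^z+e^{-(1+\eta)z}\le2-\eta z+3z^2\le2.$$
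Removing the terms one at a time leaves $(1+1/D)^D\le e$. The last claim follows by summing over the systems and applying Jensen's inequality. ∎

### B.3 One Round

**Lemma B.3.** *Let $N\ge D$, $\frac12\le s\le D$ and $0<\eta\le\frac1{10}$. For suitable absolute constants $C_1,C_2$, put*
$$L_1=C_1\eta^{-2}\log(D/\eta),\qquad L_2=C_2\eta^{-3}L_1\log(N/\eta).$$
*There is a procedure that takes a weight $\psi$, uses $O(NL_2)$ examples in expectation, and either aborts or returns $\psi'\le\psi$ with an envelope $S$. If $\psi$ is $(N,s)$-repairable, then with probability at least $1-6\eta$ it returns a pair with*
$$\mathrm{def}_{(1+\eta)^5N}(\psi',S)\le\eta s/4,\qquad\mathbb P(\psi'\ne\psi)\le5s/N.$$

*Proof.* Draw $a_1,\dots,a_{n_1}$ with $n_1=\lceil NL_1\rceil$, and let $m=\lceil4sL_1\rceil$. Let $\Lambda$ consist of all $\lambda\in[0,1]^{n_1}$ with $\lambda_i=\psi(a_i)$ for all but at most $m$ indices. For $\lambda\in\Lambda$, define
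$$S_\lambda=\frac{(1+\eta)N}{n_1}\sum_i\lambda_ia_ia_i^T,\qquad\psi_\lambda(a)=\max\{y\in[0,\psi(a)]:y\,aa^T\preceq S_\lambda\}.$$
Thus $S_\lambda$ is an envelope of $\psi_\lambda$. Let $b_\lambda,\Gamma_\lambda,\Pi_\lambda$ be the associated objects.

Draw a second sample $\mathcal S$ of size $\mathrm{Poisson}(n_2)$, where $n_2=NL_2$, and put
$$M_\lambda=\sum_{a\in\mathcal S}b_\lambda(a)b_\lambda(a)^T,\qquad k_\lambda=\#\{a\in\mathcal S:\psi_\lambda(a)<\psi(a)\}.$$
Return $(\psi_\lambda,S_\lambda)$ for any $\lambda\in\Lambda$ satisfying
$$M_\lambda\succeq(1+\eta)^{-3}L_2\,\Pi_\lambda,\qquad k_\lambda\le2sL_2,\tag{6}$$
and abort if there is none.

**A solution exists.** Let $\omega$ witness repairability, and set $\lambda_i=\omega(a_i)$. By (2) and Chebyshev's inequality, the following hold together with probability at least $1-4\eta$:

- Both samples satisfy (2) for $\omega$.
- We have $\omega\ne\psi$ at no more than $m$ points of the first sample and $2sL_2$ points of the second.

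Then $\lambda\in\Lambda$ and $N\Sigma_\omega\preceq S_\lambda\preceq(1+\eta)^2N\Sigma_\omega$. Flatness of $\omega$ gives $\psi_\lambda\ge\omega$. Hence $k_\lambda\le2sL_2$ and
$$\sum_{a\in\mathcal S}\psi_\lambda(a)\,aa^T\ \succeq\ \frac{n_2}{1+\eta}\,\Sigma_\omega\ \succeq\ \frac{L_2}{(1+\eta)^3}\,S_\lambda .$$
So (6) holds.

**The family has small entropy.** Condition on the first sample, and fix any $M\ge1$ points $a'_1,\dots,a'_M$. Let $G_\lambda$ be the Gram matrix of the vectors $b_\lambda(a'_i)$. We claim that $\Lambda$ splits into at most $(2n_1DM)^{Cm}$ cells, on each of which

- the set $\{i:\psi_\lambda(a_i')<\psi(a'_i)\}$ is constant, and
- every entry of $G_\lambda$ varies by at most $1/(16M^2)$.

First choose the exceptional coordinates of $\lambda$ and which of them vanish. There are at most $(2n_1+1)^m$ choices, and each fixes the range of $S_\lambda$. Points outside this range have $\psi_\lambda=0$.

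For points inside it, Cramer's rule gives $a_i'^TS_\lambda^+a'_j=p_{ij}/p_0$. Here $p_0>0$, and all these polynomials have degree at most $D$ in at most $m$ variables. Moreover,
$$\psi_\lambda(a'_i)=\min\{\psi(a'_i),\,p_0/p_{ii}\}.$$
The sign of $\psi(a'_i)p_{ii}-p_0$ decides which term attains the minimum. In each of the four cases for a pair $i,j$, the square $(G_\lambda)_{ij}^2$ is a ratio of polynomials of degree at most $2D$. A nonzero entry has the sign of $p_{ij}$.

All entries lie in $[-1,1]$. Their positions on a grid of mesh $1/(16M^2)$ are thus determined by the signs of $O(M^4)$ polynomials of degree at most $2D$. Any $K$ polynomials of degree at most $\Delta$ in $m$ variables have at most $(C\Delta K)^m$ sign patterns (Pollack and Roy, 1993). This proves the claim.

**Uniform deviations.** Put $\kappa=1+3\eta^{-1}\log D$. We show that
$$\mathbb E\sup_\lambda\ \mathrm{tr}\big(M_\lambda-(1+\eta)n_2\Gamma_\lambda-\kappa I\big)_+\le C\eta^{-1}m\log n_2,\tag{7}$$
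$$\mathbb E\sup_\lambda\ \big(n_2\,\mathbb P(\psi_\lambda<\psi)-2k_\lambda\big)_+\le Cm\log n_2.\tag{8}$$

By Jensen's inequality, the left side of (7) can only increase if we replace $n_2\Gamma_\lambda$ by the value of $M_\lambda$ on an independent copy of $\mathcal S$. Condition on the pooled points $a'_1,\dots,a'_M$ of the two Poisson samples. Each point belongs to either sample independently with probability $1/2$. The matrix becomes
$$\sum_i\xi_i\,b_\lambda(a'_i)b_\lambda(a'_i)^T-\kappa I,$$
with $\xi_i$ as in Lemma B.2.

The sum has the same nonzero eigenvalues as $G_\lambda^{1/2}\,\mathrm{diag}(\xi)\,G_\lambda^{1/2}$. For two Gram matrices $G,G'$ from one cell, in operator norm,
$$\|G^{1/2}-G'^{1/2}\|\le\|G-G'\|^{1/2}\le\frac1{4\sqrt M}.$$
Since $\|G^{1/2}\|,\|G'^{1/2}\|\le\sqrt M$ and $|\xi_i|\le2$, the eigenvalues vary by at most $1$ within a cell. We may therefore replace $\lambda$ by a representative of its cell, and $\kappa$ by $\kappa-1$. Lemma B.2 then gives (7), after averaging over $M$ by concavity of the logarithm.

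For (8), use the same cells and exchange the roles of the two samples. Apply Lemma B.2 in dimension one, with $\eta=1$, to the indicators of $\psi_\lambda<\psi$.

**Every solution generalizes.** By Markov's inequality, with probability at least $1-2\eta$ neither supremum exceeds $1/\eta$ times its bound. Let $\lambda$ satisfy (6). Since $\kappa\le\eta(1+\eta)^{-4}L_2$, monotonicity gives
$$(1+\eta)^{-4}L_2\ \mathrm{tr}\big(\Pi_\lambda-(1+\eta)^5N\Gamma_\lambda\big)_+\le C\eta^{-2}m\log n_2 .$$
Similarly,
$$NL_2\,\mathbb P(\psi_\lambda<\psi)\le4sL_2+C\eta^{-1}m\log n_2 .$$
Finally, $m\le5sL_1$ and $\log n_2\le C\log(N/\eta)+\log C_2$. Both conclusions follow when $C_2$ is large. ∎

### B.4 Proof of Theorem 4.2

**One trial.** Let $J=\lceil\log_2D\rceil$ and $\eta=1/(20(J+1))$. Start from $\psi=1$. For $j=0,\dots,J$, apply Lemma B.3 on fresh examples with parameters
$$s_j=2^{-j}D,\qquad N_j=(1+\eta)^{6j}N.$$
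Lemma B.1(a) supplies repairability for round $0$. If round $j$ succeeds, Lemma B.1(b) supplies it for round $j+1$. All rounds succeed with probability at least $1-6\eta(J+1)=0.7$.

On this event the final pair $(\psi,S)$ has $\mathrm{def}_{(1+\eta)^5N_J}(\psi,S)\le1/2$, because $s_J\le1$. Every eigenvalue of $(1+\eta)^5N_J\Gamma$ on the range of $S$ is then at least $1/2$. Since $(1+\eta)^5N_J\le e^{0.3}N$,
$$S\preceq3N\Sigma_\psi,\qquad\mathbb P(\psi<1)\le\sum_j\frac{5s_j}N\le\frac{10D}N.\tag{9}$$

The expected number of examples is $O(N\log^8(2N))$. Abort the trial if it requests ten times this bound. It still achieves (9) with probability at least $1/2$.

**Amplification.** Run $O(\log(1/\delta))$ independent trials, so that one achieves (9) with probability at least $1-\delta/2$. Draw $n_3=CN\log(D/\delta)$ fresh examples. Accept a trial's pair if the sample average of $\psi aa^T$ dominates $S/(6N)$, and at most a fraction $20D/N$ of the examples have $\psi<1$. Return any accepted $\psi$.

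A pair satisfying (9) is $3N$-flat, so it is accepted with high probability by (2) and the scalar Chernoff bound.

Conversely, suppose $S\not\preceq12N\Sigma_\psi$. Then for some fixed $w$, the variable $\psi(a)(w\cdot a)^2/(w^TSw)$ lies in $[0,1]$ and has mean below $1/(12N)$. Such a pair is accepted with probability at most $e^{-cn_3/N}$. The same bound holds for a pair with $\mathbb P(\psi<1)>40D/N$.

By a union bound over the trials, with probability at least $1-\delta$ we return a weight with $\mathbb P(\psi<1)\le40D/N$ and
$$\psi(a)aa^T\preceq S\preceq12N\Sigma_\psi\quad\text{for all }a.\qquad∎$$
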